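# Minimax Rates for Lossy Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lossy maximum likelihood estimators are known to converge to the set of optimal reproduction distributions. We ask how fast any estimator can approach this set, for memoryless sources, squared-error distortion at level $0<D<1$ and Wasserstein loss. Let $z_k$ be the largest zero of the $k$th Hermite polynomial. For sources on $[-1,1]$ and $z_{k+1}^{-2}<D<z_k^{-2}$, the minimax rate is

$$n^{-1/(2k)},$$

and exact maximizers of the lossy likelihood attain it. For sources on the unit disc there is no polynomial minimax rate, and when $D$ is small no estimator is uniformly consistent.

## 1 Introduction

Suppose that data $X_1^n$ with marginal distribution $P$ are to be compressed to distortion $D$, using a random codebook whose letters are independent with distribution $\theta$. Writing $Q_\theta$ for the law of a codeword, the chance that one codeword is close enough to the data is

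$$Q_\theta(B(X_1^n,D)). \tag{1.1}$$

Kontoyiannis and Zhang (2002) [8] interpret its negative logarithm as a code length. A maximizer of (1.1) is called a *lossy maximum likelihood estimator* (lossy MLE) [5]. Harrison (2003) [4, Theorem 4.4] proves under mild conditions that, when $\theta$ ranges over all distributions, lossy MLEs converge almost surely to the set $\Theta^*(P)$ of distributions achieving the rate distortion function.

We determine how far this theorem can be made uniform and quantitative for bounded sources and squared error. On $[-1,1]$ the best worst-case rate in Wasserstein distance is a power of $n$, and the exponent is a step function of $D$:

| distortion level | minimax rate |
|---|---|
| $1/3<D<1$ | $n^{-1/4}$ |
| $1/(3+\sqrt6)<D<1/3$ | $n^{-1/6}$ |
| $1/(5+\sqrt{10})<D<1/(3+\sqrt6)$ | $n^{-1/8}$ |
| $z_{k+1}^{-2}<D<z_k^{-2}$ | $n^{-1/(2k)}$ |

The lower bound applies to every estimator, and the exact lossy MLE matches it up to a constant. At the jump points we only show that the rate lies between the two neighboring values. In the plane, for small $D$, the worst-case error of every estimator stays bounded away from zero.

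The jumps have a simple cause. An atom of the optimal distribution can split into $k$ nearby atoms when the source, conditioned on that atom, imitates $2k-1$ Gaussian moments. This requires an interval of length $2z_k\sqrt D$. When there is enough room, a change of size $\delta^k$ in the source can move the new atoms by $\delta$.

Harrison and Kontoyiannis (2008) [6] prove consistency, without rates, for plug-in estimators of $\Theta^*(P)$. Madiman and Kontoyiannis (2004) [11] study second-order behavior in parametric families under regularity assumptions. Yang, Eckstein, Nutz and Mandt (2023) [21] obtain the rate $n^{-1/2}$ for the optimal *value* at a fixed slope of the rate distortion curve. Rose (1994) [15] describes how the optimal distribution changes by the splitting of atoms.

At a fixed slope our problem is nonparametric maximum likelihood for Gaussian mixtures [21]. When the data really come from such a mixture, the Wasserstein minimax rate is logarithmic in general [2] and is $n^{-1/(4k-2)}$ for $k$ components [7, 19]. See [16, 22] for the corresponding MLE. A bounded source is never a Gaussian mixture, so these results do not apply, and here no bound on the number of atoms is imposed. The closest work without a mixture assumption is that of Polyanskiy and Sellke (2025) [13], who prove nondegeneracy for generic data and obtain approximation bounds with data-dependent constants. Minimax rates are governed by the degenerate cases, and Proposition 2.3 covers all bounded data with one constant.

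Throughout, the reproduction measures are memoryless and the distortion is squared error. Our lower bounds are minimax statements, so the bad source may depend on $n$. All proofs are in the Appendix.

## 2 Orders of contact

Let $S=T$ be the closed unit ball of $\mathbb R^d$, where $d$ is 1 or 2. Let $\Theta$ be the set of probability measures on this ball, with the Wasserstein metric

$$\nu(\theta,\theta'):=\sup\left\{\int\phi\,d(\theta-\theta'):\phi\text{ is 1-Lipschitz}\right\}.$$

This metrizes weak convergence, and $\Theta$ is compact. Source distributions $P$ also belong to $\Theta$. We write $m(P)$ for the mean and $v(P):=\int|x-m(P)|^2P(dx)$ for the variance. For $\beta\ge0$ define

$$g_{\theta,\beta}(x):=\int e^{-\beta|x-y|^2}\theta(dy),\qquad G(P,\theta,\beta):=-\int\log g_{\theta,\beta}\,dP,$$

$$\Delta_{P,\beta}(\theta):=G(P,\theta,\beta)-\min_{\theta'\in\Theta}G(P,\theta',\beta).$$

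The function $G$ is jointly continuous, convex in $\theta$ and concave in $\beta$. The following optimality conditions are standard [1, 9, 15].

**Proposition 2.1.** Let $\beta>0$. A measure $\theta$ minimizes $G(P,\cdot,\beta)$ if and only if

$$\Psi(y):=\int\frac{e^{-\beta|x-y|^2}}{g_{\theta,\beta}(x)}\,P(dx)\le1\quad\text{for all }y\in T.$$

In that case $\Psi\le1$ on $\mathbb R^d$, $\Psi=1$ on the support of $\theta$, and

$$\Delta_{P,\beta}(\theta')\ge\int(1-\Psi)\,d\theta'+c\int(g_{\theta',\beta}-g_{\theta,\beta})^2dP\quad\text{for all }\theta', \tag{2.1}$$

$$m(\theta)=m(P),\qquad \partial_\beta G(P,\theta,\beta)=v(P)-v(\theta), \tag{2.2}$$

where $c>0$ is uniform for bounded $\beta$. If $d=1$, then also

$$v(P)-v(\theta)=\frac1{2\beta}+\frac1{4\beta^2}\int\Psi''d\theta\le\frac1{2\beta}. \tag{2.3}$$

By (2.1), all minimizers give the same $\Psi$, which we denote by $\Psi_{P,\beta}$. The proposition also lets us build sources. Suppose that $\mu$ is a finite measure on $S$, that $\int e^{-\beta|x-y|^2}\mu(dx)\le1$ for $y\in T$, and that equality holds on the support of $\theta$. Then

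$$P(dx):=g_{\theta,\beta}(x)\,\mu(dx) \tag{2.4}$$

is a probability measure and $\theta$ minimizes $G(P,\cdot,\beta)$.

Let $\mathrm{He}_k$ be the monic orthogonal polynomials for the standard normal distribution. Their largest zeros $z_k$ increase with $k$, starting from $z_1=0$, $z_2=1$, $z_3=\sqrt3$, and $z_k^2\sim4k$ [18]. Fix $0<D<1$ and put

$$k(D):=\max\{k:Dz_k^2\le1\}\ge2,\qquad I:=\left[\tfrac12,\tfrac1{2D}\right].$$

On the line, the stability of the minimizer depends on how flatly $\Psi$ can touch the level 1.

**Proposition 2.2.** Let $d=1$ and $\beta\in I$. Let $2k_1,\dots,2k_r$ be the multiplicities of the zeros of $1-\Psi_{P,\beta}$ in $[-1,1]$. Then each $k_j\le k(D)$, and the support of $P$ has at least $k_1+\dots+k_r$ points.

**Proposition 2.3.** Let $d=1$ and $k=k(D)$. For every $P$ and every $\beta\in I$, the function $G(P,\cdot,\beta)$ has a unique minimizer $\theta_{P,\beta}$. There is a constant $C$, depending only on $D$, such that for all $\theta\in\Theta$ and all smooth $\phi$,

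$$\left|\int\phi\,d(\theta-\theta_{P,\beta})\right|\le C\,\|\phi\|_{C^k[-2,2]}\,\Delta_{P,\beta}(\theta)^{1/2}, \tag{2.5}$$

$$\nu(\theta,\theta_{P,\beta})\le C\,\Delta_{P,\beta}(\theta)^{1/(2k)}. \tag{2.6}$$

The constant comes from a compactness argument and is not explicit.

## 3 Lossy MLEs

We now pass from a fixed slope $\beta$ to a fixed distortion level. Let $Q_\theta$ be i.i.d. with marginal $\theta$, and define

$$B(x_1^n,D):=\Big\{y_1^n:\sum_{i=1}^n|x_i-y_i|^2\le nD\Big\},\qquad L_n(\theta,x_1^n):=-\frac1n\log Q_\theta(B(x_1^n,D)),$$

$$R(P,\theta,D):=\sup_{\beta\ge0}\,[G(P,\theta,\beta)-\beta D].$$

The last function is lower semicontinuous (l.sc.) in $(P,\theta)$. Its minimum over $\theta$ is the rate distortion function $R(P,D)$ [3, 4], and $\Theta^*(P)$ denotes its set of minimizers.

**Proposition 3.1.** Suppose that $\beta>0$ and that some minimizer $\theta$ of $G(P,\cdot,\beta)$ has $v(\theta)=v(P)-D$. Then $R(P,D)=G(P,\theta,\beta)-\beta D$, and $\Theta^*(P)$ is the set of all minimizers with that variance. If $d=1$ and $v(P)>D$, then such a $\beta$ exists in $I$, and so $\Theta^*(P)$ is a single point $\theta_P^*$.

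Harrison's definition of a lossy MLE permits an $o(1)$ error in minimizing $L_n$. To obtain rates we fix $b\ge0$ and require

$$L_n(\theta,x_1^n)\le\inf_{\theta'\in\Theta}L_n(\theta',x_1^n)+b/n. \tag{3.1}$$

The case $b=0$ is an *exact* lossy MLE. Measurable exact lossy MLEs exist because $\Theta$ is compact [4, Proposition 3.1]. Let $P_{x_1^n}$ be the empirical distribution of $x_1^n$.

**Proposition 3.2.** Let $d=1$ and $k=k(D)$. Let $\theta$ satisfy (3.1) and write $\hat P:=P_{x_1^n}$. There is a constant $C=C(D,b)$ such that

$$\nu(\theta,\theta^*_{\hat P})\le Cn^{-1/(2k)}\quad\text{if }v(\hat P)>D, \tag{3.2}$$

$$\int(y-m(\hat P))^2\theta(dy)\le D-v(\hat P)+Cn^{-1/2}\quad\text{if }v(\hat P)\le D. \tag{3.3}$$

It remains to compare two sources. This does not follow at once from Proposition 2.3, because their slopes differ.

**Proposition 3.3.** Let $d=1$. If $v(P)>D$ and $v(P')>D$, then

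$$\nu(\theta_P^*,\theta_{P'}^*)\le C\,\nu(P,P')^{1/k(D)},$$

where $C$ depends only on $D$.

## 4 Rates of Convergence

An estimator is any measurable map $\hat\theta_n:S^n\to\Theta$. With $X_1^n$ i.i.d. $P$, the minimax risk is

$$\mathcal R_n(D):=\inf_{\hat\theta_n}\sup_P E_P\,\nu\big(\hat\theta_n(X_1^n),\Theta^*(P)\big).$$

As in [4], the loss is the distance to the set $\Theta^*(P)$. An estimator may approach whichever optimal distribution it likes.

### 4.1 Sources on an interval

Here $d=1$. The lower bound needs only a finite source alphabet.

**Theorem 4.1.** Suppose $k\ge2$ and $Dz_k^2<1$. There are a set $F\subset(-1,1)$ of $k^2$ points and a constant $c>0$ with the following property. For every $n$ and every estimator, some $P$ on $F$ with $v(P)>D$ satisfies

$$\operatorname{Prob}\left\{\nu(\hat\theta_n,\theta_P^*)\ge c\,n^{-1/(2k)}\right\}\ge\tfrac14. \tag{4.1}$$

The proof also shows that the exponent in Proposition 3.3 is best possible when $Dz_{k(D)}^2<1$. The matching upper bound holds for every data sequence.

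**Theorem 4.2.** There is a constant $C=C(D,b)$ such that, for all $n$, $x_1^n$ and $P$, every $\theta$ satisfying (3.1) has

$$\nu(\theta,\Theta^*(P))\le C\left(\nu(P_{x_1^n},P)+n^{-1/2}\right)^{1/k(D)}.$$

On the line $\nu$ is the $L^1$ distance between distribution functions, so $E_P\,\nu(P_{X_1^n},P)\le n^{-1/2}$. Jensen's inequality now gives our main conclusion.

**Corollary 4.3.** If $k\ge2$ and $z_{k+1}^{-2}<D<z_k^{-2}$, then

$$c\,n^{-1/(2k)}\le\mathcal R_n(D)\le C\,n^{-1/(2k)}$$

for positive constants depending only on $D$. Every measurable exact lossy MLE achieves the upper bound.

At $D=z_k^{-2}$ with $k\ge3$, the theorems give $cn^{-1/(2k-2)}\le\mathcal R_n(D)\le Cn^{-1/(2k)}$. We do not determine the rate at these points.

### 4.2 Sources in the plane

Now let $d=2$. Lossy MLEs are still consistent for each source [4, Theorem 4.4], but no power of $n$ bounds the minimax risk.

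**Proposition 4.4.** For every $0<D<1$ there is $c>0$ such that $\mathcal R_n(D)\ge c\log\log n/\log n$ for all large $n$.

At small distortion levels, even uniform consistency is impossible.

**Theorem 4.5.** There is $D_0>0$ such that for each $0<D\le D_0$ there are a finite set $F\subset S$ and a constant $c>0$ with the following property. For every $n$ and every estimator, some $P$ on $F$ satisfies

$$\operatorname{Prob}\left\{\nu(\hat\theta_n,\Theta^*(P))\ge c\right\}\ge c.$$

In particular $\inf_n\mathcal R_n(D)>0$.

The construction starts from the triangle of Soloff, Guntuboyina and Sen (2021) [16, Lemma 2], which refines an example of Duistermaat. That triangle has many minimizers at one slope, but they have different variances and so belong to different distortion levels. We use two triangles, adjusted to cancel the effect of their interaction.

### 4.3 Examples

In each example $d=1$.

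#### 4.3.1 Example: sources with large rate

The sources constructed for Theorem 4.1 have $v(P)$ close to $D$, and hence small $R(P,D)$. Slow convergence is not confined to that regime.

**Proposition 4.6.** Fix $k\ge2$ and $M>0$. For all sufficiently small $D$, the conclusion of Theorem 4.1 holds with some finite set $F$ and with sources satisfying $R(P,D)\ge M$.

#### 4.3.2 Example: longer intervals

Replacing $[-1,1]$ by $[-a,a]$ amounts to replacing $D$ by $D/a^2$. Since $z_k^2\sim4k$, the exponent of $n$ is $-(2+o(1))D/a^2$ as $D/a^2\to0$. Thus, at a given distortion level, no single positive exponent serves intervals of every length.

#### 4.3.3 Example: the approximate lossy likelihood

Harrison [4, Example 4.3.5] also considers minimizers of $R(P_{x_1^n},\cdot,D)$. Exact minimizers satisfy (3.2) and (3.3) with $C=0$. The proof of Theorem 4.2 uses nothing else about $\theta$, so these estimators also attain the rate in Corollary 4.3.

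## A Appendix

We first collect some tools, then prove the upper bounds, and then the lower bounds. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Tools

We use three classical facts.

* **Exponential polynomials** [12, Part V]. Let $a_j$ be distinct reals, and let $p_j$ be real polynomials of degree less than $k_j$, not all zero. Then $\sum_jp_j(x)e^{a_jx}$ has at most $\sum_jk_j-1$ real zeros, counted with multiplicity.
* **Gauss quadrature** [18]. There is a probability distribution with positive masses on the $k$ zeros of $\mathrm{He}_k$ whose moments of order less than $2k$ are those of the standard normal.
* **Strassen's theorem** [17]. If bounded random variables satisfy $E\phi(U_1)\le E\phi(U_2)$ for all convex $\phi$, then they can be coupled so that $E[U_2\mid U_1]=U_1$.

The first lemma is Le Cam's two-point argument.

**Lemma A.1.** Suppose $\Theta^*(P_\pm)=\{\theta_\pm\}$ and $n\chi^2(P_+\|P_-)\le1/2$. For every estimator, there is a sign for which $\nu(\hat\theta_n,\theta_\pm)\ge\nu(\theta_+,\theta_-)/2$ with $P_\pm^n$-probability at least $1/4$.

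*Proof.* Relative entropy is at most $\chi^2$, so Pinsker's inequality bounds the total variation distance between $P_+^n$ and $P_-^n$ by $1/2$. The two events $\{\nu(\hat\theta_n,\theta_\pm)<\nu(\theta_+,\theta_-)/2\}$ are disjoint. Their respective probabilities therefore sum to at most $3/2$. □

**Lemma A.2.** Let $Z$ be a sum of independent $[0,4]$-valued random variables, with variance $\sigma^2$. With absolute constants,

$$\sup_t\operatorname{Prob}\{t\le Z\le t+1\}\le\frac C{1+\sigma},\qquad\operatorname{Prob}\{|Z-EZ|\le40\}\ge\frac c{1+\sigma}.$$

*Proof.* By the Berry–Esseen theorem, the distribution function of $Z$ is within $4/\sigma$ of its normal approximation. This gives the first bound. If $\sigma\ge20$, it also gives $\operatorname{Prob}\{|Z-EZ|\le20\}\ge(40\cdot0.24-8)/\sigma$, because the standard normal density exceeds $0.24$ on $[-1,1]$. If $\sigma<20$, use Chebyshev's inequality. □

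### A.2 Upper bounds

#### A.2.1 Proof of Proposition 2.1

The derivative of $G$ at $\theta$ in the direction $\delta_y-\theta$ is $1-\Psi(y)$, so the condition is necessary. For any $\theta'$, the ratio $r:=g_{\theta',\beta}/g_{\theta,\beta}$ lies in $[e^{-4\beta},e^{4\beta}]$, where $-\log r\ge1-r+c(r-1)^2$. Also $\int r\,dP=\int\Psi\,d\theta'$. This proves sufficiency and (2.1).

Projecting $y$ onto $T$ cannot decrease $\Psi(y)$, so $\Psi\le1$ everywhere. Since $\int\Psi\,d\theta=1$, equality holds on the support of $\theta$.

For any $\theta$, let $(X,Y)$ have the law $e^{-\beta|x-y|^2}g_{\theta,\beta}(x)^{-1}P(dx)\theta(dy)$. Differentiation gives

$$\partial_\beta G=E|X-Y|^2,\qquad\partial_\beta^2G=-E\operatorname{Var}\big(|X-Y|^2\,\big|\,X\big). \tag{A.1}$$

If $\theta$ is a minimizer, then $Y$ has law $\theta$, and $\nabla\Psi(Y)=0$ says that $E[X\mid Y]=Y$. This gives (2.2). If $d=1$, then $\Psi''(Y)=4\beta^2E[(X-Y)^2\mid Y]-2\beta$ and $\Psi''(Y)\le0$, which gives (2.3). □

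We record a consequence of (A.1). For $d=1$, any $\theta$ and $0\le\beta\le1/D$,

$$c\,v(P)v(\theta)\le-\partial_\beta^2G(P,\theta,\beta)\le C\,v(\theta). \tag{A.2}$$

Indeed, the conditional density of $Y$ with respect to $\theta$ lies in $[e^{-4\beta},e^{4\beta}]$. So the middle term is comparable to

$$\iiint(y-y')^2(2x-y-y')^2\,P(dx)\theta(dy)\theta(dy'),$$

and $\int(2x-y-y')^2P(dx)$ lies between $4v(P)$ and $16$.

#### A.2.2 Proof of Proposition 2.2

The function $1-\Psi$ is entire, nonnegative on $\mathbb R$ and not identically zero. It therefore has finitely many zeros in $[-1,1]$, all of even order. Let $a$ be a zero of order $2j$.

Give $X$ the distribution $e^{-\beta(x-a)^2}g_{\theta,\beta}(x)^{-1}P(dx)$, where $\theta$ is a minimizer, and put $U:=\sqrt{2\beta}(X-a)$. Then

$$Ee^{tU-t^2/2}=\Psi\big(a+t/\sqrt{2\beta}\big)=1+O(t^{2j}).$$

So the moments of $U$ of order less than $2j$ are standard normal.

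Let $z$ be a zero of $\mathrm{He}_j$ and put $p(u):=\mathrm{He}_j(u)/(u-z)$. By orthogonality,

$$E[(U-z)p(U)^2]=0,\qquad E\,p(U)^2>0.$$

Hence $z$ belongs to the convex hull of the support of $U$. This hull has length at most $2\sqrt{2\beta}\le2/\sqrt D$ and contains $\pm z_j$. Thus $j\le k(D)$.

For the second claim, suppose that $P$ is supported on $N$ points $x_i$. Then

$$\Psi'(y)=e^{-\beta y^2}\sum_ic_i(x_i-y)e^{2\beta x_iy},\qquad c_i>0,$$

has at most $2N-1$ real zeros. By Rolle's theorem it has at least $\sum_j(2k_j-1)+r-1$. So $N\ge\sum_jk_j$. □

#### A.2.3 Proof of Proposition 2.3

The argument is a quantitative version of the uniqueness proof by zero counting in Lindsay and Roeder [10]. Complex zeros were used to count atoms in [14], and interpolation was used to compare moments with Wasserstein distance in [19].

Let $\theta_*$ be any minimizer, and write $\Delta:=\Delta_{P,\beta}(\theta)$ and $\Psi:=\Psi_{P,\beta}$. Since $\Theta\times I$ is compact, it suffices to prove (2.5) with a constant that is uniform near a given $(P_0,\beta_0)$. As $(P,\beta)\to(P_0,\beta_0)$, every limit point of minimizers is a minimizer. Hence $\Psi\to\Psi_0:=\Psi_{P_0,\beta_0}$ locally uniformly on $\mathbb C$.

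*Step 1: a polynomial minorant.* Let $a_1,\dots,a_r$ be the zeros of $1-\Psi_0$ in $[-1,1]$, with multiplicities $2k_j$, and put $K:=\sum_jk_j$. Choose disjoint closed discs of radius less than 1, centered at the $a_j$ and containing no other zeros. By Rouché's theorem, for $(P,\beta)$ near $(P_0,\beta_0)$ the function $1-\Psi$ has exactly $2k_j$ zeros in the $j$th disc, and they converge to $a_j$.

Let $q$ be the monic polynomial with these $2K$ zeros. The entire function $(1-\Psi)/q$ converges uniformly on the circle $|z|=3$, and hence inside it. Its limit is positive on $[-1,1]$.

The real zeros of $q$ have even multiplicity, and the others come in conjugate pairs. So $q(y)=\prod_{l=1}^K((y-t_l)^2+s_l^2)$ with $t_l,s_l$ real, and $k_j$ of the $t_l$ lie in the $j$th disc. With $\omega(y):=\prod_l(y-t_l)$ we obtain

$$1-\Psi\ge c\,\omega^2\quad\text{on }[-1,1].$$

Consequently $\omega$ vanishes on the support of $\theta_*$, and (2.1) gives $\int\omega^2d\theta\le C\Delta$.

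*Step 2: interpolation.* Let $p_\phi$ be the polynomial of degree less than $K$ that interpolates $\phi$ at $t_1,\dots,t_K$, with multiplicity. In terms of divided differences,

$$\phi(y)=p_\phi(y)+\omega(y)\,\phi[t_1,\dots,t_K,y].$$

We claim that, for $y\in[-1,1]$, every divided difference on a subcollection of these nodes is at most $C\|\phi\|_{C^k}$. For at most $k+1$ nodes this is the mean value theorem. A larger collection contains at least $k+1$ of the $t_l$, so by Proposition 2.2 it meets two different discs. Its extreme nodes are then a distance at least $c$ apart. The recursion for divided differences, applied to these two nodes, proves the claim by induction.

It follows that the coefficients of $p_\phi$ are at most $C\|\phi\|_{C^k}$. For polynomials $p$ of degree less than $K$, put $\ell(p):=\int p\,d(\theta-\theta_*)$. Step 1 and the Cauchy–Schwarz inequality give

$$\left|\int\phi\,d(\theta-\theta_*)-\ell(p_\phi)\right|\le C\|\phi\|_{C^k}\sqrt\Delta. \tag{A.3}$$

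*Step 3: the polynomial part.* Apply (A.3) to $\phi_x(y):=e^{-\beta(x-y)^2}$ and use the second term in (2.1). This gives

$$\int\ell(p_{\phi_x})^2P(dx)\le C\Delta.$$

The left side is a quadratic form in $\ell$. Its matrix converges as $(P,\beta)\to(P_0,\beta_0)$, because divided differences of smooth functions are continuous in the nodes.

For the limiting nodes and $\ell\ne0$, the quantity $\ell(p_\phi)$ is a nontrivial linear combination of the $\phi^{(i)}(a_j)$ with $i<k_j$. So $e^{\beta_0x^2}\ell(p_{\phi_x})$ is a nonzero exponential polynomial in $x$, with at most $K-1$ real zeros. The support of $P_0$ has at least $K$ points, by Proposition 2.2. The limiting form is therefore positive definite, and $\|\ell\|\le C\sqrt\Delta$ near $(P_0,\beta_0)$. Together with (A.3) this proves (2.5), and with it uniqueness.

*Step 4: Lipschitz functions.* Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Smoothing at scale $h\le1$ changes it by at most $h$ and gives a function of $C^k$ norm at most $Ch^{1-k}$. Thus

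$$\nu(\theta,\theta_*)\le2h+Ch^{1-k}\sqrt\Delta.$$

Take $h=\Delta^{1/(2k)}$ when $0<\Delta\le1$. The other cases of (2.6) are immediate. □

#### A.2.4 Proof of Proposition 3.1

By (2.2) and concavity, $\beta$ attains the supremum defining $R(P,\theta,D)$. So for every $\theta'$,

$$R(P,\theta',D)\ge G(P,\theta',\beta)-\beta D\ge G(P,\theta,\beta)-\beta D=R(P,\theta,D).$$

Equality holds throughout exactly when $\theta'$ is a minimizer and $\partial_\beta G(P,\theta',\beta)=D$. With (2.2), this proves the first assertion.

Now let $d=1$ and $v(P)>D$. By uniqueness and compactness, $v(P)-v(\theta_{P,\beta})$ is continuous on $I$. It is at most $D$ at $\beta=1/(2D)$, by (2.3). At $\beta=1/2$, the point mass at $m(P)$ has

$$\Psi(m(P)+t)=E_Pe^{t(X-m(P))-t^2/2}\le1$$

by Hoeffding's lemma. So it is the minimizer, and $v(P)-v(\theta_{P,1/2})=v(P)>D$. The intermediate value theorem supplies $\beta$. □

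#### A.2.5 Proof of Proposition 3.2

We may assume $n\ge80/D$. Put $\epsilon:=v(\hat P)-D$ and $u:=\int(y-m(\hat P))^2\theta(dy)$, and write $B:=B(x_1^n,D)$.

We use the usual change of measure for distortion balls [3, 20]. For any $\theta$ and $\beta\ge0$,

$$Q_\theta(B)=e^{-n[G(\hat P,\theta,\beta)-\beta D]}\,E\big[e^{-\beta(nD-Z)};Z\le nD\big]. \tag{A.4}$$

Here $Z:=\sum_i(x_i-Y_i)^2$, and the $Y_i$ are independent with laws proportional to $e^{-\beta(x_i-y)^2}\theta(dy)$. The mean of $Z$ is $n\partial_\beta G$ and its variance is $-n\partial_\beta^2G$.

Expanding $G$ at $\beta=0$ and using (A.2), we get

$$Q_\theta(B)\le\exp\{-n\beta(\epsilon+u)+Cn\beta^2v(\theta)\},\qquad0\le\beta\le1/D. \tag{A.5}$$

If $\epsilon\le0$, the point mass at $m(\hat P)$ has lossy likelihood 1, so $Q_\theta(B)\ge e^{-b}$. Taking $\beta=n^{-1/2}$ in (A.5) gives (3.3).

Suppose $\epsilon>0$. Put $R:=R(\hat P,D)$ and let $\beta\in I$ be the slope from Proposition 3.1. Apply that proposition also at the level $D-40/n$, obtaining a slope $\beta'\le1/D$ and a minimizer $\theta'$.

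For the pair $(\theta',\beta')$, the variable $Z$ has mean $nD-40$ and variance at most $C(1+n\epsilon)$. Moreover,

$$G(\hat P,\theta',\beta')-\beta'D\le G(\hat P,\theta^*_{\hat P},\beta')-\beta'D\le R.$$

Hence (3.1), (A.4) and Lemma A.2 give

$$Q_\theta(B)\ge e^{-b}Q_{\theta'}(B)\ge\frac{c\,e^{-nR}}{\sqrt{1+n\epsilon}}. \tag{A.6}$$

For an upper bound, use (A.4) with the pair $(\theta,\beta)$ and split the range of $nD-Z$ into unit intervals. Since $\beta\ge1/2$, Lemma A.2 and (A.2) give

$$Q_\theta(B)\le\frac{C\,e^{-nR-n\Delta_{\hat P,\beta}(\theta)}}{\sqrt{1+nv(\theta)}}. \tag{A.7}$$

To avoid losing a logarithm, we compare the two denominators. Testing with the point mass at $m(\hat P)$ shows that $R\le\beta\epsilon\le\epsilon/(2D)$. Combining (A.6) with (A.5) at slope $1/D$ then yields

$$\frac{n\epsilon}{2D}\le C+Cnv(\theta)+\tfrac12\log(1+n\epsilon).$$

As $D<1$, this implies $1+n\epsilon\le C(1+nv(\theta))$. Now (A.6) and (A.7) give $\Delta_{\hat P,\beta}(\theta)\le C/n$, and (3.2) follows from (2.6). □

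#### A.2.6 Proof of Proposition 3.3

We first vary the slope while keeping the source fixed. Let $k=k(D)$.

**Lemma A.3.** Let $v(P)>D$, let $\beta_1,\beta_2\in I$, and put $\theta_i:=\theta_{P,\beta_i}$. Then $\nu(\theta_1,\theta_2)\le C|v(\theta_2)-v(\theta_1)|^{1/k}$.

*Proof.* Assume $\tau:=\beta_2-\beta_1>0$. Put $\gamma:=v(\theta_2)-v(\theta_1)$ and $\Delta:=\Delta_{P,\beta_1}(\theta_2)$. By (2.2) and (A.2),

$$G(P,\theta_1,\beta_2)\le G(P,\theta_1,\beta_1)+\tau(v(P)-v(\theta_1)),$$

$$G(P,\theta_2,\beta_1)\le G(P,\theta_2,\beta_2)-\tau(v(P)-v(\theta_2))-c\tau^2v(\theta_2).$$

Add these and use the optimality of $\theta_2$ at $\beta_2$. The result is

$$\Delta+c\tau^2v(\theta_2)\le\tau\gamma. \tag{A.8}$$

Let $M\ge1$ be a constant, chosen below. If $\tau\le M\gamma$, then $\Delta\le M\gamma^2$ and (2.6) finishes the proof.

Suppose instead that $\tau>M\gamma$. We show that rescaled versions of $\theta_1$ and $\theta_2$ are in convex order. Translate so that $P$, $\theta_1$ and $\theta_2$ have mean zero; their supports then lie in $[-2,2]$. Define

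$$f_i(x):=\int e^{\beta_i(2xy-y^2)}\theta_i(dy),\qquad\Lambda_i(t):=\log\int\frac{e^{tx}}{f_i(x)}P(dx).$$

Replacing $\theta_1$ by $\theta_2$ in $f_1$ changes it by at most $C\sqrt\Delta$ in $L^1(P)$, by (2.1). Then replacing $\beta_1$ by $\beta_2$ changes it by at most $C\tau v(\theta_2)$, because the $\beta$-derivative of the integrand is $2xy+O(y^2)$ and $\theta_2$ has mean zero. So by (A.8),

$$\|f_1-f_2\|_{L^1(P)}\le C(\sqrt{\tau\gamma}+\gamma)\le C\tau M^{-1/2}.$$

The $f_i$ are bounded above and away from zero. Hence $|\Lambda_1''-\Lambda_2''|\le C\tau M^{-1/2}$ for $|t|\le2/D$. Consider

$$w(t):=\log\Psi_{P,\beta_2}\Big(\frac t{2\beta_2}\Big)-\log\Psi_{P,\beta_1}\Big(\frac t{2\beta_1}\Big)=\Lambda_2(t)-\Lambda_1(t)+\frac{\tau t^2}{4\beta_1\beta_2}.$$

Choose $M$, depending only on $D$, so large that $w$ is strictly convex for $|t|\le2/D$.

Let $Y_i$ have law $\theta_i$ and put $U_i:=2\beta_iY_i$. Proposition 2.1 gives $w(U_1)\le0\le w(U_2)$. Let $[t_-,t_+]$ be the convex hull of the support of $U_1$. Strict convexity gives $w<0$ on $(t_-,t_+)$, so $U_2$ avoids this open interval.

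Given a convex $\phi$, subtract the affine function that agrees with it at $t_\pm$, or a supporting line if $t_-=t_+$. The difference is nonpositive at $U_1$ and nonnegative at $U_2$. The means agree, so $E\phi(U_1)\le E\phi(U_2)$. Under Strassen's coupling,

$$E(U_2-U_1)^2=4\beta_2^2v(\theta_2)-4\beta_1^2v(\theta_1)\le C(\gamma+\tau v(\theta_2))\le C\gamma.$$

Finally, $Y_2-Y_1=(U_2-U_1)/(2\beta_1)-\tau Y_2/\beta_1$. Using (A.8) once more, $E|Y_2-Y_1|\le C\sqrt\gamma\le C\gamma^{1/k}$. □

We now prove the proposition. Put $\eta:=\nu(P,P')$. Let $\beta$ be the slope for $P$, and put $\theta_1:=\theta_{P',\beta}$ and $h:=\log(g_{\theta_P^*,\beta}/g_{\theta_1,\beta})$. Then $\Delta:=\Delta_{P,\beta}(\theta_1)=\int h\,dP$, while $\int h\,dP'\le0$.

Apply (2.5) to $e^{-\beta(x-y)^2}$ and to its $x$-derivative, as functions of $y$. This shows that $h$ has Lipschitz constant at most $C\sqrt\Delta$ on $[-1,1]$. Therefore

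$$\Delta\le\int h\,d(P-P')\le C\eta\sqrt\Delta,$$

and so $\Delta\le C\eta^2$. Proposition 2.3 gives $\nu(\theta_P^*,\theta_1)\le C\eta^{1/k}$ and $|v(\theta_P^*)-v(\theta_1)|\le C\eta$.

Also $|v(\theta_P^*)-v(\theta_{P'}^*)|=|v(P)-v(P')|\le4\eta$. Lemma A.3, applied to $P'$, now gives $\nu(\theta_1,\theta_{P'}^*)\le C\eta^{1/k}$. □

#### A.2.7 Proof of Theorem 4.2

Put $\hat P:=P_{x_1^n}$ and $\eta:=\nu(\hat P,P)$. The means of $\hat P$ and $P$ differ by at most $\eta$, and their variances by at most $4\eta$. By Jensen's inequality, any $\theta'$ with

$$\int(y-m(P))^2\theta'(dy)\le D-v(P) \tag{A.9}$$

has $R(P,\theta',D)=0$, and so lies in $\Theta^*(P)$.

Suppose $v(\hat P)>D$. If also $v(P)>D$, combine (3.2) with Proposition 3.3. If $v(P)\le D$, then $v(\theta^*_{\hat P})\le4\eta$. So $\theta^*_{\hat P}$ is within $2\sqrt\eta+\eta$ of $\delta_{m(P)}\in\Theta^*(P)$, and (3.2) again suffices.

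Suppose $v(\hat P)\le D$, and put $h:=8\eta+Cn^{-1/2}$. Then (3.3) gives

$$\int(y-m(P))^2\theta(dy)\le D-v(P)+h.$$

If $v(P)>D$, both $\theta$ and $\theta_P^*$ are within $\sqrt h$ of $\delta_{m(P)}$. Otherwise, contract $\theta$ linearly toward $m(P)$ until (A.9) holds, which moves it by at most $\sqrt h$. Since $k(D)\ge2$, the theorem follows in every case. □

### A.3 Lower bounds

#### A.3.1 Proof of Theorem 4.1

Moment matching and Gauss quadrature are used for lower bounds in mixture models in [7, 19]. Here the two candidate measures must in addition be exactly optimal for nearby sources, at the same distortion level.

*Step 1: contact of order $2k$.* Let $U$ and $U'$ be independent, each with the $k$-point Gauss quadrature distribution. Put $h(t):=Ee^{tU-t^2/2}$.

Interpolating $u\mapsto e^{tu}$ at the doubled zeros of $\mathrm{He}_k$ leaves the remainder $\mathrm{He}_k(u)^2t^{2k}e^{t\xi}/(2k)!$, where $|\xi|\le\max(|u|,z_k)$. Integrating against the normal distribution shows that the entire function $(1-h(t))/t^{2k}$ is positive on $\mathbb R$, including at zero.

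Since $Dz_k^2<1$, we can fix a small $\epsilon>0$ so that

$$X:=\sqrt D\big(\sqrt{1-\epsilon^2}\,U+\epsilon U'\big)$$

takes $k^2\ge2k$ distinct values $x_i\in(-1,1)$. These form $F$. Put $\beta_0:=1/(2D)$ and $w_i^0:=e^{\beta_0x_i^2}\operatorname{Prob}\{X=x_i\}$. Then

$$\Psi_0(y):=\sum_iw_i^0e^{-\beta_0(x_i-y)^2}=h\Big(\frac{\sqrt{1-\epsilon^2}\,y}{\sqrt D}\Big)\,h\Big(\frac{\epsilon y}{\sqrt D}\Big).$$

So $(1-\Psi_0(y))/y^{2k}$ is entire and positive on $\mathbb R$.

*Step 2: splitting the contact point.* Let $\omega$ be a real monic polynomial of degree $k$ near $y^k$, and let $\beta$ be near $\beta_0$. We seek weights $w_i$, with $w_i=w_i^0$ for $i>2k$, such that

$$\Psi(y):=\sum_iw_ie^{-\beta(x_i-y)^2}$$

makes $(1-\Psi)/\omega^2$ entire. This is equivalent to

$$\oint_{|z|=2}\frac{z^l(1-\Psi(z))}{\omega(z)^2}\,dz=0,\qquad0\le l<2k. \tag{A.10}$$

Indeed, only the remainder of $1-\Psi$ modulo $\omega^2$ contributes, and a nonzero remainder of degree $j$ is detected by $l=2k-1-j$.

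The system (A.10) is linear in $w_1,\dots,w_{2k}$, with coefficients smooth in $(\omega,\beta)$. At $(y^k,\beta_0)$ it is solved by $w^0$. It is nonsingular there, because a nonzero sum of $2k$ exponentials cannot have a zero of order $2k$. So near that point it has a smooth positive solution $w(\omega,\beta)$. By the maximum principle $(1-\Psi)/\omega^2$ varies continuously in the uniform norm on $[-1,1]$. In a smaller neighborhood, therefore,

$$c\le(1-\Psi)/\omega^2\le C\quad\text{on }[-1,1]. \tag{A.11}$$

*Step 3: two optimal distributions.* Fix $a>0$ so small that both $\mathrm{He}_k\pm a$ have $k$ distinct real zeros. For small $\delta>0$ put

$$\omega_\pm(y):=\delta^k\big(\mathrm{He}_k(y/\delta)\pm a\big),$$

and let $\theta_\pm$ be uniform on the zeros of $\omega_\pm$. The zero sets are disjoint, so by scaling $\nu(\theta_+,\theta_-)=c_0\delta$ with $c_0>0$. The polynomials differ only in their constant terms. By Newton's identities, $\theta_+$ and $\theta_-$ have equal moments of every order less than $k$.

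For each sign and each $\beta$ near $\beta_0$, define a source by (2.4), using $\theta_\pm$ and $\mu=\sum_iw_i(\omega_\pm,\beta)\delta_{x_i}$. By (A.11), $\theta_\pm$ is a minimizer for this source at slope $\beta$.

At the zeros of $\omega_\pm$, (A.11) gives $|\Psi''|\le C(\omega_\pm')^2\le C\delta^{2k-2}$. So (2.3) becomes

$$\frac1{2\beta}-C\delta^{2k-2}\le v(P)-v(\theta_\pm)\le\frac1{2\beta}.$$

The middle expression is continuous in $\beta$. It therefore equals $D$ for some $\beta_\pm=\beta_0-O(\delta^{2k-2})$. Call the resulting sources $P_\pm$. They have $v(P_\pm)>D$, and Proposition 3.1 gives $\Theta^*(P_\pm)=\{\theta_\pm\}$.

*Step 4: the sources are close.* We have $\omega_+-\omega_-=2a\delta^k$. Since $2k-2\ge k$, we also have $\beta_+-\beta_-=O(\delta^k)$. Hence the two weight vectors differ by $O(\delta^k)$. Taylor's theorem and the matching moments give $g_{\theta_+,\beta_+}-g_{\theta_-,\beta_-}=O(\delta^k)$ on $F$.

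Thus $P_+(\{x_i\})-P_-(\{x_i\})=O(\delta^k)$, and all these probabilities are bounded away from zero. It follows that

$$\chi^2(P_+\|P_-)\le C\delta^{2k},\qquad\nu(P_+,P_-)\le C\delta^k.$$

Take $\delta=c_1n^{-1/(2k)}$ with $c_1$ small, and apply Lemma A.1. □

#### A.3.2 Proof of Proposition 4.6

Work first at distortion level 1, with no restriction on the support. Take the points $x_i$ and the function $\Psi_0$ of Step 1 at this level. Choose an integer $N$ with $\log(N/2)-1/2\ge M$, and place copies of the points around $A,2A,\dots,NA$.

Let $\Psi$ be the sum over all copies, with $2k$ free weights in each. Impose (A.10) on each function $\Psi(jA+\cdot)$. As $A\to\infty$, the system at $(y^k,1/2)$ tends to $N$ separate copies of the earlier one. For large $A$ it is therefore nonsingular, and its solution is close to $w^0$ in each copy.

Then (A.11) holds for each $\Psi(jA+\cdot)$. Outside the intervals $[jA-1,jA+1]$ we have $\Psi\le1-c$, since $\sup_{|y|\ge1}\Psi_0<1$ and $\Psi_0$ vanishes at infinity. Fix such an $A$. Both properties persist for nearby $(\omega,\beta)$.

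Let $\theta_\pm$ be uniform on the $Nk$ translated zeros of $\omega_\pm$. The calculations in Steps 3 and 4 apply unchanged. If $A$ was chosen large enough, then $g_{\theta_\pm,\beta_\pm}\le2/N$ everywhere. Since $\beta_\pm\le1/2$,

$$R(P_\pm,1)=G(P_\pm,\theta_\pm,\beta_\pm)-\beta_\pm\ge M.$$

Finally multiply all points by $\sqrt D$. For small $D$ they lie in $(-1,1)$, the distortion level becomes $D$, and the rate is unchanged. □

#### A.3.3 Proof of Proposition 4.4

We embed a standard deconvolution argument. Let $I_j$ be the modified Bessel functions and put $r:=\sqrt{1-D}$. Choose $\kappa>0$ with $I_1(\kappa)/I_0(\kappa)=r$, and put $\beta:=\kappa/(2r)$.

If $\mu$ is a multiple of arc length on the unit circle, then $\int e^{-\beta|x-y|^2}\mu(dx)$ is proportional to $e^{-\beta|y|^2}I_0(2\beta|y|)$. The product formula for $I_0$ shows that its logarithm is strictly concave in $|y|^2$. It is stationary at $|y|=r$, so its maximizers form exactly that circle. Normalize $\mu$ so that the maximum is 1.

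For $j\ge2$, let $\theta_\pm$ live on this circle with angular density proportional to $1\pm\cos j\varphi$. The sources $P_\pm$ given by (2.4) have angular densities proportional to

$$1\pm\frac{I_j(\kappa)}{I_0(\kappa)}\cos j\varphi.$$

Also $v(P_\pm)-v(\theta_\pm)=1-r^2=D$.

By (2.1), any minimizer for $P_\pm$ lives on $|y|=r$ and has the same $g$ as $\theta_\pm$ on the unit circle. No $I_l(\kappa)$ vanishes, so it has the same Fourier coefficients as $\theta_\pm$. Thus $\Theta^*(P_\pm)=\{\theta_\pm\}$.

Testing against $(r/j)\cos j\varphi$ gives $\nu(\theta_+,\theta_-)\ge r/j$. Since $I_j(\kappa)/I_0(\kappa)\le(\kappa/2)^j/j!$, Lemma A.1 applies with some $j=O(\log n/\log\log n)$. □

#### A.3.4 Proof of Theorem 4.5

We work at slope 1 in a large disc and rescale at the end. Proposition 2.1 and the first assertion of Proposition 3.1 hold in any disc. Write $g_\theta:=g_{\theta,1}$.

*Step 1: one triangle.* Let $u_1,u_2,u_3$ be unit vectors with sum zero. For $\alpha=(w_1,w_2,w_3,r)$ put

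$$\psi_\alpha(y):=\sum_{i=1}^3w_ie^{-|ru_i-y|^2}.$$

Let $\alpha_0$ be given by $w_i=2^{4/3}/3$ and $r^2=\frac43\log2$. This is the configuration of [16]. We check that $\psi_{\alpha_0}$ has maximum 1, attained exactly at $y_0:=0$ and $y_j:=ru_j/2$ for $j=1,2,3$.

A critical point has the form $y=r\sum_ip_iu_i$, where $p$ is the probability vector proportional to $e^{2r\langle u_i,y\rangle}$. Then $\log p_i-3r^2p_i$ does not depend on $i$. By strict concavity two of the $p_i$ coincide, so $y=tru_j$ for some $t$ and $j$. On such a line,

$$\log\psi_{\alpha_0}(tru_j)=\text{const}+\log\cosh\big(2(t-\tfrac14)\log2\big)-r^2(t-\tfrac14)^2.$$

This is strictly concave in $(t-\frac14)^2$ and stationary at $t=0$. Its maximizers are therefore $t=0$ and $t=\frac12$. Finally $\psi_{\alpha_0}(0)=1$.

Choose disjoint closed discs centered at $y_0,\dots,y_3$, and let $h(\alpha)\in\mathbb R^4$ list the maxima of $\psi_\alpha$ over them. The map $h$ is continuous. At $\alpha_0$ each disc has a unique maximizer, so $h$ is differentiable there, with rows $\partial_\alpha\psi_\alpha(y_j)$. After rescaling columns, the derivative is

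$$\begin{pmatrix}1&1&1&3\\2&\frac12&\frac12&\frac94\\\frac12&2&\frac12&\frac94\\\frac12&\frac12&2&\frac94\end{pmatrix}.$$

The last three rows force a null vector to have the form $(a,a,a,a')$. Then $3a+3a'=3a+\frac94a'=0$, so the matrix is invertible.

*Step 2: six points and eight maxima.* Fix a unit vector $e$. For $\xi=(\alpha,\alpha')$ put

$$\Psi(y):=\psi_\alpha(y)+\psi_{\alpha'}(y-Ae).$$

Let $H_A(\xi)\in\mathbb R^8$ list the maxima of $\Psi$ over the four discs and their translates by $Ae$. As $A\to\infty$, $H_A(\xi)$ tends to $(h(\alpha),h(\alpha'))$, uniformly near $\xi_0:=(\alpha_0,\alpha_0)$. The limit has an invertible derivative $J$ at $\xi_0$.

Fix a sufficiently small closed ball around $\xi_0$. For large $A$, the continuous map

$$\xi\mapsto\xi-J^{-1}\big(H_A(\xi)-(1,\dots,1)\big)$$

sends this ball into itself. At a Brouwer fixed point, all eight maxima equal 1. If the ball is small and $A$ is large, then also $\Psi<1$ outside the eight discs.

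We have obtained a positive measure $\mu$ on six points, not all on a line, such that $\Psi(y)=\int e^{-|x-y|^2}\mu(dx)$ has maximum 1 and at least eight maximizers.

*Step 3: two optimal distributions at one distortion level.* Let $\theta_0$ be uniform on eight maximizers. Define $P_0$ by (2.4) and put $D_1:=v(P_0)-v(\theta_0)$, which is positive by (2.2) and (A.1). Until the final rescaling, the distortion level is $D_1$.

By (2.1) and Proposition 3.1, $\Theta_0:=\Theta^*(P_0)$ consists of the probability measures on $\{\Psi=1\}$ that have the same variance as $\theta_0$ and the same $g$ on the support of $\mu$. This set is compact, and it is the same for every disc containing the support of $\mu$.

On eight points there is a nonzero signed measure that annihilates the seven functions $|y|^2$ and $e^{-|x-y|^2}$, with $x$ in the support of $\mu$. It annihilates $\Psi$, so its total mass is zero. Adding a small multiple of it to $\theta_0$ gives another minimizer. This has the same mean by (2.2), and hence the same variance. So $\Theta_0$ has more than one point.

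*Step 4: breaking the tie.* For $x\in\mathbb R^2$, let $\Theta_x$ be the set of maximizers of $\theta\mapsto g_\theta(x)$ over $\Theta_0$. If $\theta\ne\theta'$, then $g_\theta-g_{\theta'}$ is not identically zero and has Lebesgue integral zero, so it is negative somewhere. The compact sets $\Theta_x$ therefore have empty intersection.

Choose $x_1,\dots,x_N$ with $\bigcap_j\Theta_{x_j}=\emptyset$. Let $F$ consist of these points and the support of $\mu$. Let $S=T$ be any closed disc centered at the origin and containing $F$. By compactness there is $c>0$ such that

$$\max_j\nu(\theta,\Theta_{x_j})\ge2c\quad\text{for all }\theta\in\Theta. \tag{A.12}$$

Put $P_{j,\epsilon}:=(1-\epsilon)P_0+\epsilon\delta_{x_j}$. We claim that, for small $\epsilon>0$, all of $\Theta^*(P_{j,\epsilon})$ lies within distance $c$ of $\Theta_{x_j}$.

Fix $\theta'\in\Theta_{x_j}$. The concave function $G(P_0,\theta',\beta)-\beta D_1$ is maximal at $\beta=1$. Its second derivative there is negative by (A.1), because $\theta'$ is not a point mass and $P_0$ is not supported on a line. Replacing $P_0$ by $P_{j,\epsilon}$ preserves concavity and changes the first two derivatives near $\beta=1$ by $O(\epsilon)$. So for any $\theta_\epsilon\in\Theta^*(P_{j,\epsilon})$,

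$$\begin{aligned}G(P_{j,\epsilon},\theta_\epsilon,1)-D_1&\le R(P_{j,\epsilon},\theta_\epsilon,D_1)\le R(P_{j,\epsilon},\theta',D_1)\\&\le G(P_{j,\epsilon},\theta',1)-D_1+O(\epsilon^2).\end{aligned}$$

The right side tends to $R(P_0,D_1)$. Since $R$ is l.sc., every limit point of $\theta_\epsilon$ as $\epsilon\downarrow0$ lies in $\Theta_0$.

Also $G$ is linear in the source, and $G(P_0,\theta_\epsilon,1)\ge G(P_0,\theta',1)$. The display therefore gives

$$\log g_{\theta_\epsilon}(x_j)\ge\log g_{\theta'}(x_j)-O(\epsilon).$$

Every limit point thus lies in $\Theta_{x_j}$, which proves the claim.

*Step 5: conclusion.* Fix $n$ and an estimator. By (A.12), for some $j$ the event $\{\nu(\hat\theta_n,\Theta_{x_j})\ge2c\}$ has $P_0^n$-probability at least $1/N$. Its $P_{j,\epsilon}^n$-probability is at least $(1-\epsilon)^n/N$, which exceeds $1/(2N)$ for small $\epsilon$. On this event, the claim gives $\nu(\hat\theta_n,\Theta^*(P_{j,\epsilon}))\ge c$.

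For all sufficiently small $D$, the disc of radius $\sqrt{D_1/D}$ contains $F$. Use this disc and multiply all points by $\sqrt{D/D_1}$. It becomes the unit disc, and the distortion level becomes $D$. □
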